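# The price of reconciling random subsystems with least squares: Sharp lower bounds for rejection and nonnegative weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Champagnat, Chipot and Faou approximate a least-squares problem with $n$ unknowns by averaging the solutions of random subsystems of $m=O(n)$ equations, after rejecting the ill-conditioned ones. We ask how far the worst-case bias over square-integrable functions can be reduced by any rejection rule or nonnegative weighting that depends on the drawn points, but not on the function being fitted.

Suppose that each row is a standardized sub-Gaussian vector with i.i.d. entries, multiplied by an independent factor $\sqrt r$ that is bounded above and below, with $\mathbb E r=1$. The bias can be made to vanish at a cost of $\exp(m\,\mathbb E[u\log u]+o(n))$ draws per retained subsystem, where $u=1-n/m+rn/m$, and at no smaller exponential rate. We also find the exact rate when individual equations may be weighted, and the whole trade-off between cost and bias when $r$ takes finitely many values. For harmonic bases sampled uniformly in a fixed Lipschitz domain of $\mathbb R^3$, even a bounded bias constant costs $n^{n/2}e^{-O(n)}$ draws. This is sharp for multipole expansions in a spherical shell.

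## 1. Introduction

Atomic charges and multipoles are commonly obtained by a least-squares fit to the electrostatic potential around a molecule. The statistical analysis of distributed multipoles (SADM) of Chipot *et al.* [6] replaces this single fit by many small ones, each on a random set of points. Champagnat, Chipot and Faou [3] extended the idea to general least-squares problems with $n$ unknowns. Their algorithm draws subsystems of $m=O(n)$ equations, discards those whose Gram matrix has an eigenvalue below a threshold, and averages the remaining solutions. They bound the distance from the average $\bar\beta$ to the least-squares solution $\alpha$ by a constant times the residue. In the Wishart and sub-Gaussian cases, they obtain a polynomial cost and a constant of order $n$. They leave open the optimal error and computational effort in general.

It has long been known that the two methods can be reconciled exactly. By an identity going back to Jacobi, it is enough to weight each subsystem by its Gram determinant; see Ben-Tal and Teboulle [2], and Dereziński, Warmuth and Hsu [9] for general measures. Dereziński and Mahoney [8] used these weights to average inverse Hessians. Their guarantee of efficiency requires subsystems of at least order $n^2$ equations.

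For smaller subsystems, Niu, Garg, Dereziński and Liao [12] constructed a problem whose bias is at least of order $n/m$ times the residue. Their bound holds after conditioning on an event of high probability and multiplying by any scalar. They also showed that suitable weights on the equations, introduced in [13], reduce the bias once $m$ exceeds the maximal leverage by a logarithmic factor.

These results leave room for a more selective rejection rule, or a weight less variable than the determinant, that would remove the bias cheaply when $m=O(n)$. The theory of importance sampling [5] does not exclude this either. It gives the cost of one prescribed change of measure, whereas many changes of measure produce the same average.

We consider all rules with nonnegative weights that do not depend on the function being fitted, and measure the bias in the worst case over $L^2$. There are two groups of results.

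- For rows whose quadratic forms concentrate, and whose scales are bounded above and below, we compute the exact exponential cost of removing the bias (Theorems 4.3 and 4.5). For finitely many independent scales, we compute the best bias at every exponential budget (Theorem 4.6). As an example, take the Wishart case of [3] with its recommended value $m=2n$, and multiply each row by $2$ with probability $1/2$. If the subsystems are solved by ordinary least squares, every rule of subexponential cost leaves a worst-case bias of asymptotically at least one third of the residue. Removing it costs about $e^{0.0914n}$ draws per retained subsystem.
- For every harmonic basis, and so for every model made of charges and multipoles, we prove an explicit inequality between cost and bias under uniform sampling (Theorem 5.1). In a fixed domain with $m=O(n)$, a merely exponential budget leaves a bias constant of order at least $n$.

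All the lower bounds come from one observation: a sum of $n$ bias coordinates is a linear statistic of the leverages of the subsystem. These leverages lie in $[0,1]$, however badly the subsystem is conditioned.

## 2. Mathematical setting

### 2.1 General least-squares problems

Let $(\Omega,\mu)$ be a probability space, and let $\gamma=(\gamma_1,\dots,\gamma_n)^T$ be orthonormal in $L^2(\Omega)$. Fitted functions depend only on the span of the $\gamma_j$, so this normalization just means that errors are measured in $L^2$. For $f\in L^2(\Omega)$, the least-squares solution and its residue are
$$\alpha=\int\gamma f\,d\mu,\qquad \rho=f-\gamma^T\alpha .$$
The *leverage function* is $\ell=\|\gamma\|_2^2$, so that $\int\ell\,d\mu=n$. For $m\ge n$ we write
$$\theta=n/m,\qquad (m)_n=m(m-1)\cdots(m-n+1).$$
The entropy of a probability density $u$ is $\mathcal H(u)=\int u\log u\,d\mu$.

### 2.2 Principle of the algorithms

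Draw $X=(X_1,\dots,X_m)$ i.i.d. with law $\mu$, and set $\Gamma_{ij}=\gamma_j(X_i)$ and $F_i=f(X_i)$.

**Definition 2.1.** A *rule* consists of a weight $w(X)\ge0$ with $0<\mathbb Ew^2<\infty$, and a nonnegative diagonal matrix $D(X)$ such that $\Gamma^TD\Gamma$ is invertible whenever $w>0$. Both are measurable and may depend on $\mu$ and $\gamma$, but not on $f$. The rule is *plain* if $D$ is a multiple of the identity. Its output is
$$\bar\beta=\mathbb E^w\beta:=\frac{\mathbb E[w\beta]}{\mathbb Ew},\qquad \beta=(\Gamma^TD\Gamma)^{-1}\Gamma^TDF .$$

Two numbers describe the performance of a rule.

- Its *consistency constant* $\mathcal C$ is the smallest number such that
$$\|\bar\beta-\alpha\|_2\le \mathcal C\,\|\rho\|_{L^2}\qquad\text{for all } f\in L^2(\Omega).$$
This is the constant of [3, Proposition 3.5]. We put $\mathcal C=\infty$ if $w\beta$ fails to be integrable for some $f$.
- Its *cost* is $e^L:=\mathbb Ew^2/(\mathbb Ew)^2$.

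The algorithm of [3] is the plain rule $w=\mathbf 1\{s_1>\sigma\}$, where $s_1$ is the smallest eigenvalue of $\Gamma^T\Gamma$. Its cost $e^L$ is the mean number of draws per retained subsystem. More generally, a weight $w\le1$ can be used as an acceptance probability. The mean number of draws is then $1/\mathbb Ew\ge e^L$. Our lower bounds concern $e^L$ and our constructions bound $1/\mathbb Ew$, so the results hold for both notions of cost.

The definition also covers weights chosen after all the draws. Suppose that $\Gamma$ has almost surely rank $n$, and that we form a convex combination of the plain solutions of $N$ independent subsystems $X^{[1]},\dots,X^{[N]}$. Its coefficients $\lambda_k$ may depend on all the drawn points. The expectation of this combination is the output of the rule
$$w(x)=\frac1N\sum_k\mathbb E[\lambda_k\mid X^{[k]}=x].$$
Here $w\le1$ and $\mathbb Ew=1/N$, so $e^L\le N$. Self-normalized determinant weights, as in [8], are of this form.

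## 3. The general case

### 3.1 Preliminary results

**Lemma 3.1.** *For every rule, every bounded random variable $Y$ and every event $B$,*
$$\mathbb E^wY\le L+\log\mathbb Ee^Y,\qquad \mathbb P^w(B)\le\big(e^L\,\mathbb P(B)\big)^{1/2}.$$

**Proof.** Let $\varphi=w/\mathbb Ew$. Jensen's inequality gives $\mathbb E^w[Y-\log\varphi]\le\log\mathbb Ee^Y$ and $\mathbb E^w\log\varphi\le\log\mathbb E^w\varphi=L$. The second claim is the Cauchy–Schwarz inequality. ∎

The *leverages of the subsystem* are the diagonal entries $h_1,\dots,h_m$ of $\Gamma(\Gamma^TD\Gamma)^{-1}\Gamma^TD$. They are also the diagonal entries of the orthogonal projection onto the range of $D^{1/2}\Gamma$. Hence
$$0\le h_i\le1,\qquad\sum_ih_i=n. \tag{3.1}$$

**Proposition 3.2.** *For every rule with $\mathcal C<\infty$ and every bounded function $g$,*
$$\Big|\mathbb E^w\sum_{i=1}^mh_i\,g(X_i)-\int g\ell\,d\mu\Big|\le\mathcal C\sum_{j=1}^n\|g\gamma_j\|_{L^2}\le\mathcal C\Big(n\int g^2\ell\,d\mu\Big)^{1/2}\le \mathcal C\,n\|g\|_\infty .$$

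**Proof.** Apply the rule to the functions $f_j=g\gamma_j$. With $G=\operatorname{diag}(g(X_i))$,
$$\sum_j\beta_j(f_j)=\operatorname{Tr}\big((\Gamma^TD\Gamma)^{-1}\Gamma^TDG\Gamma\big)=\sum_ih_i\,g(X_i),$$
whereas $\sum_j\alpha_j(f_j)=\int g\ell\,d\mu$. The residue of $f_j$ has norm at most $\|f_j\|_{L^2}$, which gives the first inequality. The others follow from Cauchy–Schwarz and $\int\ell\,d\mu=n$. ∎

### 3.2 Determinant weights

The next identity is known [9]. We include its short proof.

**Lemma 3.3.** *Let $q,t$ be bounded positive functions with $\int q\,d\mu=1$ and $\int t\gamma\gamma^Td\mu=I$. Put*
$$D=\operatorname{diag}\Big(\frac{t(X_i)}{q(X_i)}\Big),\qquad W=\frac{\det(\Gamma^TD\Gamma)}{(m)_n}\prod_{i=1}^mq(X_i). \tag{3.2}$$
*Then $\mathbb EW=1$ and $\mathbb E[W\beta]=\int t\gamma f\,d\mu$.*

**Proof.** For i.i.d. pairs of vectors $(a_i,b_i)$ with $a_1b_1^T$ integrable,
$$\mathbb E\det\sum_{i=1}^m a_ib_i^T=(m)_n\det\mathbb E[a_1b_1^T].$$
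Indeed, expand the determinant linearly in each column. Terms with a repeated index vanish, and each of the other $(m)_n$ terms has independent columns.

Apply this formula under the law $q\mu$, with $a=(t/q)\gamma$. Taking $b=\gamma$ gives $\mathbb EW=1$. Replacing the $j$-th coordinate of $b$ by $f$ gives $\mathbb E[W\beta_j]$, by Cramer's rule. Both determinants vanish when $\Gamma$ has rank less than $n$. ∎

Take $q=t=1$ and suppose that $\ell$ is bounded. The arithmetic–geometric mean inequality gives $\det(\Gamma^T\Gamma)\le(m\|\ell\|_\infty/n)^n$. Dividing the determinant by this bound, and using $(m)_n\ge(m/e)^n$, we obtain a plain rule with
$$w\le1,\qquad\mathcal C=0,\qquad 1/\mathbb Ew\le\big(e\|\ell\|_\infty/n\big)^n. \tag{3.3}$$

## 4. The sub-Gaussian case with unequal rows

### 4.1 Assumptions

In this section we consider a sequence of problems indexed by $n\to\infty$. We assume that there are a constant $\kappa\ge2$, numbers $\eta_n\to0$ and functions $r:\Omega\to[1/\kappa,\kappa]$ such that $n\le m\le\kappa n$ and
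$$\int\big|\gamma^TM\gamma-r\operatorname{Tr}M\big|\,d\mu\le\eta_n\,n\|M\|,\qquad\int e^{\ell/(\kappa n)}d\mu\le e \tag{H}$$
for all symmetric matrices $M$, where $\|M\|$ is the operator norm. We normalize $r$ by $\int r\,d\mu=1$. The first condition is of the type introduced by Bai and Zhou [1]. Taking $M=I$ shows that $\|\ell/n-r\|_{L^1}\le\eta_n$.

The main example is $\gamma=\sqrt r\,Z$, where $Z$ is independent of $r$ and has i.i.d. coordinates with a fixed centered sub-Gaussian law of variance one. Then $\operatorname{Var}(Z^TMZ)\le Cn\|M\|^2$, and (H) holds for a large enough $\kappa$. The eigenvalue $s_1$ is within a factor $\kappa$ of its value for $r\equiv1$, so the subsystems are as well conditioned as those of [3].

In this example a bounded consistency constant is cheap. The threshold rule satisfies $\|\beta-\alpha\|_2^2\le\sigma^{-1}\sum_i\rho(X_i)^2$, hence
$$\mathcal C^2\le\frac m{\sigma\,\mathbb P(s_1>\sigma)}.$$
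For $m=2n$ and $\sigma$ a small multiple of $n$, this is bounded by [14]. The question is therefore whether $\mathcal C$ can tend to zero.

We need the following estimate, proved in Appendix B. Write $r_i=r(X_i)$.

**Lemma 4.1.** *Assume (H), without requiring orthonormality or $\int r\,d\mu=1$. Fix $\varepsilon,A>0$. For large $n$, the following hold with probability at least $1-e^{-An}$.*

*(a) If $\Gamma$ has rank $n$, the leverages for $D=I$ satisfy*
$$\sum_i\Big|h_i-\frac{r_i}{r_i+a}\Big|\le\varepsilon n,\qquad\text{where $a\ge0$ solves }\sum_i\frac{r_i}{r_i+a}=n .$$

*(b) We have $\det(I+\Gamma^T\Gamma)\le e^{\varepsilon n}(m)_n\prod_i(1-\theta+\theta r_i)$.*

The equation in (a) is the usual one for elliptical random matrices; see [10]. What we need is that $A$ is arbitrary, so that no rule of exponential cost can exploit the exceptional event.

### 4.2 Capped determinant rules

**Proposition 4.2.** *Assume (H). Let $q,t$ be as in Lemma 3.3, with values in a fixed compact subinterval of $(0,\infty)$ and with $\int rt\,d\mu=1$. Fix $\varepsilon>0$, and set*
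$$u=(1-\theta)q+\theta rt,\qquad T=e^{m\mathcal H(u)+\varepsilon n},\qquad w=\min(1,W/T),$$
*with $D$ and $W$ given by (3.2). There is $c>0$ such that, for large $n$ and all $f\in L^2$,*
$$\frac1{\mathbb Ew}\le2T,\qquad\Big\|\bar\beta-\int t\gamma f\,d\mu\Big\|_2\le e^{-cn}\|f\|_{L^2}.$$

**Proof.** Take $\|f\|_{L^2}=1$, and put
$$V=\frac{\det(I+\Gamma^TD\Gamma)}{(m)_n}\prod_iq(X_i),\qquad\Phi=1+\sum_i|f(X_i)|.$$
If $s>0$ is the smallest eigenvalue of $\Gamma^TD\Gamma$, then $\|\beta\|_2\le s^{-1/2}\|D^{1/2}F\|_2$. Since $\sqrt s\le1+s$, we get $W\|\beta\|_2\le CV\Phi$. Also $W\le V$.

For $0<\delta\le1$, we have $0\le W-Tw\le W(V/T)^\delta$. Lemma 3.3 thus gives
$$|T\,\mathbb Ew-1|+\Big\|T\,\mathbb E[w\beta]-\int t\gamma f\,d\mu\Big\|_2\le CT^{-\delta}\,\mathbb E[V^{1+\delta}\Phi]. \tag{4.1}$$

The functions $\sqrt{t/q}\,\gamma$ satisfy (H) with $rt/q$ in place of $r$ and larger constants. By Lemma 4.1(b), for any fixed $\varepsilon',A>0$, we have $V\le e^{\varepsilon'n}\prod_iu(X_i)$ outside an event $B$ of probability at most $e^{-An}$.

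The density $u$ is bounded above and below, so Taylor's formula gives $\log\int u^{1+\delta}d\mu\le\delta\mathcal H(u)+C\delta^2$. By independence, the contribution of $B^c$ to (4.1) is at most
$$Cm\exp\big(-\delta\varepsilon n+C\delta^2m+2\varepsilon'n\big).$$
This is exponentially small if we choose first $\delta$ and then $\varepsilon'$ small enough.

To treat $B$, put $Y=\sum_i\ell(X_i)/(\kappa n)$, so that $\mathbb Ee^Y\le e^m$. The arithmetic–geometric mean inequality gives $V\le(C(1+Y)/n)^n$. Since $y^{8n}\le(8n)^{8n}e^y$, it follows that $\mathbb EV^8\le e^{Cn}$. By Hölder's inequality with exponents $4,2,4$, the contribution of $B$ is at most $(m+1)e^{Cn-An/4}$. This is exponentially small for large $A$.

The right-hand side of (4.1) is therefore exponentially small. Since $\|\int t\gamma f\,d\mu\|_2\le\|t\|_\infty$, both claims follow. ∎

Every rule reproduces the span of the $\gamma_j$, so $\bar\beta(f)-\alpha=\bar\beta(\rho)$. When $t=1$, Proposition 4.2 applied to $\rho$ therefore gives $\mathcal C\le e^{-cn}$.

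### 4.3 Computational cost of consistency

Set
$$u_*=1-\theta+\theta r,\qquad L_*=m\,\mathcal H(u_*).$$
Up to constants depending on $\kappa$, $L_*$ equals $n\operatorname{Var}(r)$. The density $u_*$ is asymptotically the one-point marginal of volume sampling [9].

**Theorem 4.3.** *Assume (H).*

*(a) There is $c=c(\kappa)>0$ such that, uniformly over plain rules,*
$$\mathcal C\ge c\,\frac{L_*-L}{n}-o(1).$$

*(b) For every $\varepsilon>0$ there is $c'>0$ such that, for large $n$, the plain rule*
$$w=\min\Big(1,\;e^{-L_*-\varepsilon n}\,\frac{\det(\Gamma^T\Gamma)}{(m)_n}\Big)$$
*satisfies $1/\mathbb Ew\le2e^{L_*+\varepsilon n}$ and $\mathcal C\le e^{-c'n}$.*

The difficulty in (a) is that a rule may combine subsystems of different compositions, whose biases cancel. The next lemma excludes this by means of a single linear functional.

Suppose that $r$ takes finitely many values, and let $\pi$ be its law. We identify functions of $r$ with functions on $\Omega$. For a probability density $u$ with respect to $\pi$, define $a\ge0$ and $t_u$ by
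$$\int\frac{r}{r+a}\,u\,d\pi=\theta,\qquad t_u=\frac{u}{\theta(r+a)}. \tag{4.2}$$
Then $\int rt_u\,d\pi=1$ and $t_{u_*}=1$. Integrating $u=\theta(r+a)t_u$ shows that
$$u=\theta rt_u+(1-\theta)\,\frac{t_u}{\int t_u\,d\pi}. \tag{4.3}$$

**Lemma 4.4.** *Let $\phi=\log u_*$, $\bar\phi=\int\phi\,d\pi$ and $g_*=u_*(\phi-\bar\phi)/(\theta r)$. For every probability density $u$,*
$$\theta\int g_*\,(t_u-1)\,r\,d\pi\le\mathcal H(u)-\mathcal H(u_*).$$

The proof is given in Appendix A.

**Proof of Theorem 4.3.** Part (b) is Proposition 4.2 with $q=t=1$.

For (a), we may assume that $\mathcal C<\infty$ and $L\le L_*=O(n)$. Cut $[1/\kappa,\kappa]$ into intervals of length at most $n^{-1/2}$, and replace $r$ by its conditional mean on each. This preserves (H), with $\eta_n+n^{-1/2}$ in place of $\eta_n$, and changes $L_*$ by $o(n)$. We may thus assume that $r$ takes $K=O(\sqrt n)$ values.

Let $\hat u$ be the density, with respect to $\pi$, of the empirical law of $r_1,\dots,r_m$. It has at most $(m+1)^K$ possible values, and each value $u$ has probability at most $e^{-m\mathcal H(u)}$ [7, §2.1.1]. Hence
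$$\mathbb E\,e^{m\mathcal H(\hat u)}\le(m+1)^K=e^{o(n)}. \tag{4.4}$$

Since $L=O(n)$, Lemmas 3.1 and 4.1(a) give $\mathbb E^w\sum_i|h_i-r_i/(r_i+a)|=o(n)$. Consequently, for uniformly bounded functions $g$ of $r$,
$$\mathbb E^w\sum_ih_i\,g(r_i)-\int g\ell\,d\mu=n\,\mathbb E^w\!\int g\,(t_{\hat u}-1)\,r\,d\pi+o(n). \tag{4.5}$$

Take $g=g_*$, which is bounded by $2\kappa^3\log\kappa$. By Lemma 4.4, Lemma 3.1 and (4.4), the right-hand side of (4.5) is at most
$$\mathbb E^w[m\mathcal H(\hat u)]-L_*+o(n)\le L-L_*+o(n).$$
By Proposition 3.2, the left-hand side is at least $-\mathcal Cn\|g_*\|_\infty$. This proves (a). ∎

In the main example, the test functions $g_*\gamma_j$ have residues $(g_*-\int g_*r\,d\pi)\gamma_j$. These are uniformly bounded if the coordinates of $Z$ are bounded. In that case (a) also holds, with another constant, for the $L^\infty$ norm of the residue used in [3, Section 4.2].

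### 4.4 Weighted equations

Weights on the individual equations can lower the cost, but only down to a second threshold. Choose $c_0\in[\theta/\kappa,1]$ so that
$$u_\circ=\max(\theta r,c_0)$$
is a probability density, which is possible by continuity. Put $L_\circ=m\mathcal H(u_\circ)$. This number vanishes exactly when $nr\le m$ almost everywhere.

**Theorem 4.5.** *Assume (H).*

*(a) There is $c=c(\kappa)>0$ such that, uniformly over all rules, $\mathcal C\ge c\,(L_\circ-L)/n-o(1)$.*

*(b) For every $\varepsilon>0$ there is $c'>0$ such that, for large $n$, some rule satisfies $w\le1$, $1/\mathbb Ew\le e^{L_\circ+\varepsilon n}$ and $\mathcal C\le e^{-c'n}$.*

**Proof.** (a) Let $g=\log(u_\circ/c_0)$, so that $0\le g\le3\log\kappa$. By (3.1) and Lemma 3.1,
$$\mathbb E^w\sum_ih_i\,g(X_i)\le\mathbb E^w\sum_ig(X_i)\le L-m\log c_0 .$$
Since $u_\circ=\theta r$ wherever $g\ne0$,
$$\int g\ell\,d\mu=m\int gu_\circ\,d\mu+o(n)=L_\circ-m\log c_0+o(n).$$
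The claim follows from Proposition 3.2.

(b) For a fixed $\delta\in(0,1)$, take
$$t=1,\qquad q=\frac{u_\circ-\theta r+\delta}{1-\theta+\delta}.$$
Then $q$ is a probability density with values in $[\delta/2,2/\delta]$. The density of Proposition 4.2 is $u=u_\circ+\delta(1-q)$. It takes values in $[\kappa^{-2},\kappa+1]$, and $\|u-u_\circ\|_{L^1}\le2\delta$. Hence $\mathcal H(u)\le\mathcal H(u_\circ)+C(\kappa)\delta$. Apply Proposition 4.2 with $\varepsilon/2$ and a small enough $\delta$. ∎

When $nr<m$ and $\delta\to0$, the weights $1/q$ become proportional to $1/(1-nr/m)$. These are the debiasing weights of [12, 13]. Theorem 4.5 gives the optimal cost also in the range where those weights are undefined.

### 4.5 The best error at a given cost

Assume now that $\gamma=\sqrt r\,Z$ with $Z$ independent of $r$, that the law $\pi$ of $r$ is fixed and finitely supported, and that $n/m$ converges. Using the limit of $\theta$ in (4.2), define for $s\ge0$
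$$b(s)=\min\Big\{\|\tau-1\|_{L^2(r\pi)}\;:\;\tau\in\operatorname{conv}\{t_u:\mathcal H(u)\le s\}\Big\}.$$
This is a finite-dimensional problem on a compact set.

**Theorem 4.6.** *Under these assumptions and (H), for every $s>0$,*
$$\lim_{n\to\infty}\ \inf\{\mathcal C:\text{plain rules with }L\le ms\}=b(s).$$
*Moreover, every sequence of plain rules with $L=o(n)$ satisfies $\liminf\mathcal C\ge b(0)$.*

**Proof.** *Lower bound.* Let $s\ge0$ and $L\le ms+o(n)$. By (4.4) and Lemma 3.1, $\mathbb P^w(\mathcal H(\hat u)>s+\varepsilon)\to0$ for every $\varepsilon>0$. Any subsequence therefore has a further subsequence along which the law of $\hat u$ under $\mathbb P^w$ converges to a law supported in $\{\mathcal H\le s\}$.

Since $t_u$ is continuous in $(u,\theta)$, the mean $\mathbb E^wt_{\hat u}$ then converges to some $\tau$ in the convex hull that defines $b(s)$. Apply (4.5) and Proposition 3.2 with $g=\tau-1$. As $\int g^2\ell\,d\mu=n\|g\|^2_{L^2(r\pi)}$, we obtain $\liminf\mathcal C\ge\|\tau-1\|_{L^2(r\pi)}\ge b(s)$ along this subsequence.

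*Upper bound.* Let $s>0$, and write a minimizer as a finite convex combination $\tau=\sum_k\lambda_kt_{u_k}$. Replace each $u_k$ by $(1-\delta)u_k+\delta$. For small $\delta>0$ this changes $\tau$ arbitrarily little, makes $u_k$ positive, and ensures $\mathcal H(u_k)\le(1-\delta)s$.

Apply Proposition 4.2 with $t=t_{u_k}$, $q=t/\int t\,d\pi$ and $\varepsilon=\delta s/2$. Independence gives $\int t\gamma\gamma^Td\mu=I$, and (4.3) gives $u=u_k$. The resulting rules $w_k$ are plain, and $1/\mathbb Ew_k\le e^{ms}$ for large $n$. The rule
$$w=\Big(\min_k\mathbb Ew_k\Big)\sum_k\lambda_k\frac{w_k}{\mathbb Ew_k}$$
satisfies $w\le1$ and $1/\mathbb Ew\le e^{ms}$. Since $\int\gamma\rho\,d\mu=0$, its bias is
$$\bar\beta-\alpha=\int(\tau-1)\gamma\rho\,d\mu+o(1)\|\rho\|_{L^2}.$$
The functions $(\tau-1)\gamma_j$ are orthogonal, with common norm $\|\tau-1\|_{L^2(r\pi)}$. Bessel's inequality gives $\mathcal C\le\|\tau-1\|_{L^2(r\pi)}+o(1)$. Finally, let $\delta\to0$. ∎

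**Example 4.7.** Let $Z$ be standard Gaussian, and let $r$ equal $2/5$ or $8/5$ with equal probabilities. This is the example of the introduction, normalized. For $u=1$, equation (4.2) gives $a=4/5$ when $\theta=1/2$, and $a=0$ when $\theta=1$. The two values of $m$ singled out in [3] lead to the following limits.

| $m$ | bias $b(0)$ | $L_*/n$ | $L_\circ/n$ |
|---|---|---|---|
| $2n$ | $1/3$ | $0.0914\ldots$ | $0$ |
| $n+2$ | $3/4$ | $0.1927\ldots$ | $0.1927\ldots$ |

## 5. Consequences for the SADM method

In electrostatic fitting, the $\gamma_j$ are potentials of charges or multipoles placed outside the sampling region, so they are harmonic in it. We consider the continuous version of the grid. Let $\Omega\subset\mathbb R^3$ be bounded and open, let $\mu$ be uniform, and choose the unit of length so that $\Omega$ has volume one. Write $d(x)$ for the distance to the boundary, and assume that
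$$\mu(d\le\delta)\le A_\Omega\,\delta\qquad\text{for all }\delta>0. \tag{5.1}$$
Such a constant $A_\Omega$ exists for every bounded Lipschitz domain. Hypothesis (H) is not used in this section.

**Theorem 5.1.** *Assume (5.1), and let $\gamma_1,\dots,\gamma_n$ be harmonic in $\Omega$. For every $m\ge n$ and every rule, plain or not,*
$$e^L\ge\left(\frac{n^3}{2e^4A_\Omega^3\,m^2\,(1+6\mathcal C)}\right)^{n/2}.$$

Thus, for a fixed domain and $m=O(n)$, a cost $e^{O(n)}$ forces $\mathcal C\ge cn$ for large $n$. A bounded $\mathcal C$ forces $L\ge\frac n2\log n-O(n)$.

The scale $m\sim n^{3/2}$ is familiar from the stability of a single fit to solutions of the Helmholtz equation [4]. The mean-value estimate that opens the proof is also classical; see [11].

**Proof.** Assume $\mathcal C<\infty$. If harmonic functions $\varphi_j$ are orthonormal on an open set containing a ball $B$ centered at $x$, the mean value property and Bessel's inequality give
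$$\sum_j\varphi_j(x)^2\le1/|B|. \tag{5.2}$$
Let $\Omega_\delta=\{d>\delta\}$ and $E_\delta=A_\Omega/(2\delta^2)$. By (5.2) and (5.1),
$$\int_{\Omega_\delta}\ell\,d\mu\le\int_{\Omega_\delta}\frac{3\,d\mu(x)}{4\pi\, d(x)^3}\le\frac3{4\pi}\int_\delta^\infty3y^{-4}A_\Omega\,y\,dy\le E_\delta .$$

*Step 1: the retained points must approach the boundary.* An orthogonal change of basis leaves $\mathcal C$, $\ell$ and the $h_i$ unchanged. For a given $\delta$, we may therefore assume that the $\gamma_j$ are also orthogonal on $\Omega_{\delta/2}$, with norms $a_j$ there. Then $\sum_ja_j^2\le E_{\delta/2}=4E_\delta$.

For $x\in\Omega_\delta$, the ball of center $x$ and radius $d(x)/2$ lies in $\Omega_{\delta/2}$. Applying (5.2) to the functions $\gamma_j/a_j$ with $a_j>0$ gives
$$\sum_{j:\,a_j>0}a_j^{-2}\,\|\gamma_j\|^2_{L^2(\Omega_\delta)}\le8E_\delta .$$
By Cauchy–Schwarz, $\sum_j\|\gamma_j\|_{L^2(\Omega_\delta)}\le6E_\delta$. Proposition 3.2 with $g=\mathbf 1_{\Omega_\delta}$ now yields
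$$\mathbb E^w\sum_ih_i\mathbf 1_{\Omega_\delta}(X_i)\le(1+6\mathcal C)E_\delta=n\,\frac{\delta_0^2}{\delta^2},\qquad\delta_0^2:=\frac{(1+6\mathcal C)A_\Omega}{2n}.$$
In view of (3.1), for every $\delta>0$,
$$\mathbb E^w\,\#\{i:d(X_i)\le\delta\}\ge n\big(1-\delta_0^2/\delta^2\big). \tag{5.3}$$

*Step 2: the cost of (5.3).* Put $\lambda=\log\big(n/(2mA_\Omega\delta_0)\big)$. The claim is equivalent to $L\ge n(\lambda-2)$, so we may assume $\lambda>0$. Let $\delta_1=\delta_0e^{\lambda/2}$ and
$$g(x)=2\int_{\delta_0}^{\delta_1}\mathbf 1\{d(x)\le y\}\,\frac{dy}{y}.$$
Integrating (5.3) gives $\mathbb E^w\sum_ig(X_i)\ge n\lambda-n$. On the other hand,
$$\int(e^g-1)\,d\mu=\int_{\delta_0}^{\delta_1}\frac{2\delta_1^2}{y^3}\,\mu(d\le y)\,dy\le\frac{2A_\Omega\delta_1^2}{\delta_0}=\frac nm .$$
Hence $\log\mathbb E\exp\sum_ig(X_i)\le n$, and Lemma 3.1 gives $n\lambda-n\le L+n$. ∎

**Corollary 5.2.** *Let $\Omega=\{1<|x|<2\}$ with the uniform measure, and let the $\gamma_j$ span the potentials of the $n=k^2$ multipoles of order less than $k$ at the origin. Suppose that $n\le m\le\kappa n$, and fix $C_0\ge0$. The infimum of $L$ over rules with $\mathcal C\le C_0$ is $\frac n2\log n+O(n)$.*

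**Proof.** The lower bound is Theorem 5.1, after rescaling.

For the upper bound, let $Y_{lj}$ be spherical harmonics, orthonormal for the uniform probability on the sphere, so that $\sum_jY_{lj}^2=2l+1$. The potentials $|x|^{-l-1}Y_{lj}$ are orthogonal on $\Omega$, with squared norms
$$\frac37\int_1^2y^{-2l}\,dy\ge \frac c{l+1}.$$
Hence $\ell\le C\sum_{l<k}(2l+1)(l+1)\le C'n^{3/2}$, and (3.3) applies. ∎

## 6. Conclusion

The rejection step of [3] can keep the bias bounded at small cost in the sub-Gaussian case. Once the rows have unequal scales, with variance bounded away from zero, no plain rule makes it vanish at subexponential cost. Under (H), a capped determinant attains the optimal exponent, both with and without weights on the equations. For harmonic bases in a fixed regular domain, even a bounded constant has superexponential cost.

These bounds concern the worst function in $L^2$. A particular quantum-mechanical potential may be fitted much better, and the test functions of Section 5 are not harmonic. The bounds also rely on drawing whole subsystems from $\mu$ and combining them with nonnegative weights independent of $f$. They do not cover signed or $f$-dependent weights, nor the direct sampling of points from another law, as in [9].

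## Appendix A. Proof of Lemma 4.4

All integrals are with respect to $\pi$. Write $t=t_u$, $\lambda=\int t$ and $v=t/\lambda$. The two sides of the claimed inequality are
$$\int(u_*t-u_*)(\phi-\bar\phi)\qquad\text{and}\qquad\int u\log\frac u{u_*}+\int(u-u_*)(\phi-\bar\phi).$$
By (4.3), $u_*t-u=(1-\theta)(\lambda-1)v$. Since $\int v=1$, it remains to prove that
$$(1-\theta)(\lambda-1)\int(v-1)\,\phi\le\int u\log\frac u{u_*}. \tag{A.1}$$

This is clear if $\theta=1$. Otherwise we may replace $\phi$ by $\phi-\log(1-\theta)$, which lies between $0$ and $\theta r/(1-\theta)$. The left-hand side of (A.1) is therefore at most
$$\int\theta r\,\big[(\lambda-1)(v-1)\big]_+ .$$
Put $y=(1-\theta+\theta\lambda r)/u_*$. Then $\theta r(\lambda-1)=u_*(y-1)$, and (4.3) reads $u=u_*vy$. Moreover $(v-1)(y-1)\le(\sqrt{vy}-1)^2$, because $v+y\ge2\sqrt{vy}$. The last integral is thus at most
$$\int u_*(\sqrt{vy}-1)^2=2-2\int\sqrt{uu_*}\le-2\log\int\sqrt{uu_*}\le\int u\log\frac u{u_*},$$
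where the final step is Jensen's inequality. ∎

## Appendix B. Estimates on random matrices

We prove Lemma 4.1. An event will be called *overwhelming* if, for every $A$, its complement has probability at most $e^{-An}$ for large $n$.

Put $x_i=\gamma(X_i)/\sqrt n$, $S=\sum_ix_ix_i^T$ and $\psi(y)=y/(1+y)$. For $z>0$ and $J\subset\{1,\dots,m\}$, let
$$R_J=\Big(zI+\sum_{i\notin J}x_ix_i^T\Big)^{-1},\qquad R=R_\emptyset,\qquad\xi(z)=\frac{\operatorname{Tr}R}n,\qquad h_i(z)=x_i^TRx_i .$$
Note that $\sum_ih_i(z)=n-nz\xi(z)$.

### B.1 Regularized leverages

We claim that, for fixed $z,\delta>0$, the event
$$\sum_i\big|h_i(z)-\psi(\xi(z)r_i)\big|\le\delta n \tag{B.1}$$
is overwhelming.

Fix $\omega\in(0,1/2)$ and let $k=\lceil\omega m\rceil$. Consider the pairs $(i,J)$ with $|J|=k$ and $i\in J$. Call such a pair *bad* if
$$\big|x_i^TR_Jx_i-r_i\operatorname{Tr}R_J/n\big|>\omega .$$
Given the points outside $J$, these $k$ events are independent. By (H) and $\|R_J\|\le1/z$, each has probability at most $\eta_n/(z\omega)$. For large $n$, the probability that some $J$ has more than $\omega k$ bad pairs is therefore at most
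$$4^m\big(\eta_n/(z\omega)\big)^{\omega^2m}.$$
Since $\eta_n\to0$, the proportion of bad pairs is at most $\omega$ on an overwhelming event.

The rest of the argument is deterministic. The Sherman–Morrison formula and the monotonicity of the inverse give
$$\psi(x_i^TR_Jx_i)=x_i^TR_{J\setminus\{i\}}x_i\ge h_i(z).$$
In the other direction, every set $J'$ of size $k-1$ satisfies
$$\sum_{i\notin J'}x_i^TR_{J'}x_i=n-z\operatorname{Tr}R_{J'}\le\sum_{i=1}^mh_i(z).$$
So the nonnegative quantity $\psi(x_i^TR_Jx_i)-h_i(z)$, averaged over all pairs, is at most
$$\Big(\frac1{m-k+1}-\frac1m\Big)\sum_ih_i(z)\le\frac{k-1}{m-k+1}\le2\omega .$$
Finally, $0\le\operatorname{Tr}R_J-\operatorname{Tr}R\le k/z$, because $R_J-R$ has rank at most $k$ and lies between $0$ and $I/z$.

The function $\psi$ is $1$-Lipschitz on $[0,\infty)$, with values in $[0,1]$. Averaging over pairs, we obtain
$$\frac1m\sum_i\big|h_i(z)-\psi(\xi(z)r_i)\big|\le4\omega+\frac{\kappa k}{nz}.$$
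A small enough $\omega$ gives (B.1). In particular,
$$\Big|\sum_i\psi(\xi(z)r_i)+nz\xi(z)-n\Big|\le\delta n. \tag{B.2}$$

### B.2 Proof of Lemma 4.1(a)

Write $\xi=\xi(z)$ and $y=z\xi\in(0,1]$. Since $m\ge n$ and $r_i\ge1/\kappa$, we have $\sum_i\psi(\xi r_i)\ge n(1-\kappa/\xi)$. Then (B.2) gives $y\le\kappa/\xi+\delta$. Multiplying by $y$ yields $y^2\le\kappa z+\delta$.

If $\Gamma$ has rank $n$, then $h_i\ge h_i(z)$ and $\sum_i(h_i-h_i(z))=ny$. Next, the numbers
$$\psi(\xi r_i)-\frac{r_i}{r_i+a}=\frac{r_i}{r_i+1/\xi}-\frac{r_i}{r_i+a}$$
all have the same sign. By (B.2), their sum has modulus at most $n(y+\delta)$. Together with (B.1), these facts give
$$\sum_i\Big|h_i-\frac{r_i}{r_i+a}\Big|\le2n\big(\sqrt{\kappa z+\delta}+\delta\big).$$
It suffices to choose $z$ and $\delta$ small. ∎

### B.3 Proof of Lemma 4.1(b)

We compare $\Lambda(z)=\log\det(zI+S)$ with
$$\Lambda_0(z)=\min_{y>0}\Big\{\sum_i\log(1+yr_i)+nzy-n\log y-n\Big\}.$$
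The minimizer $\xi_0(z)$ is the unique solution of $\sum_i\psi(\xi_0r_i)+nz\xi_0=n$. We have $\Lambda'=n\xi$ and $\Lambda_0'=n\xi_0$. Both $\xi$ and $\xi_0$ are decreasing and bounded by $1/z$. Whenever (B.2) holds, $|\xi(z)-\xi_0(z)|\le\delta/z$.

For every $z>0$,
$$\Lambda(z)\le n\log z+\operatorname{Tr}S/z,\qquad\Lambda_0(z)\ge n\log z .$$
By (H) and Markov's inequality, $\operatorname{Tr}S\le\kappa(m+(A+1)n)$ outside an event of probability at most $e^{-(A+1)n}$. Outside this event, $\Lambda(z_1)-\Lambda_0(z_1)\le\varepsilon n/4$ for a large enough constant $z_1>1$.

Fix $z_0\in(0,1)$, and impose (B.2) on a fixed finite grid of $[z_0,z_1]$ with mesh $\Delta$. This is an overwhelming event. By monotonicity,
$$\int_{z_0}^{z_1}(\xi_0-\xi)\,dz\le\frac{z_1\delta+\Delta}{z_0}\le\frac\varepsilon4$$
for small enough $\delta$ and $\Delta$. Hence $\Lambda(z_0)\le\Lambda_0(z_0)+\varepsilon n/2$.

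Now take $y=\theta/(1-\theta+\sqrt{z_0})$ in the definition of $\Lambda_0(z_0)$. Since $1-\theta+\theta r_i\ge1/\kappa$, we get, with the convention $0\log0=0$,
$$\Lambda_0(z_0)\le\sum_i\log(1-\theta+\theta r_i)-(m-n)\log(1-\theta)-n\log\theta-n+(\kappa^2+1)n\sqrt{z_0}.$$
On the other hand,
$$\log(m)_n\ge\int_{m-n}^m\log y\,dy=n\log n-(m-n)\log(1-\theta)-n\log\theta-n .$$
For $n\ge1/z_0$, we also have $\log\det(I+\Gamma^T\Gamma)\le n\log n+\Lambda(z_0)$. Combining these inequalities, with $z_0$ chosen so that $(\kappa^2+1)\sqrt{z_0}\le\varepsilon/2$, proves (b). ∎

## References

[1] Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18 (2008).

[2] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139 (1990).

[3] N. Champagnat, C. Chipot and E. Faou. Reconciling alternate methods for the determination of charge distributions: A probabilistic approach to high-dimensional least-squares approximations. arXiv:1006.4996 (2010).

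[4] G. Chardon, A. Cohen and L. Daudet. Sampling and reconstruction of solutions to the Helmholtz equation. *Sampl. Theory Signal Image Process.* 13 (2014).

[5] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018).

[6] C. Chipot, J. G. Ángyán and C. Millot. Statistical analysis of distributed multipoles derived from molecular electrostatic potentials. *Mol. Phys.* 94 (1998).

[7] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[8] M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546 (2019).

[9] M. Dereziński, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. *J. Mach. Learn. Res.* 23 (2022); arXiv:1907.03411.

[10] N. El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19 (2009).

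[11] P. Li. Harmonic sections of polynomial growth. *Math. Res. Lett.* 4 (1997).

[12] C. Niu, S. Garg, M. Dereziński and Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955 (2026).

[13] C. Niu, Z. Liao, Z. Ling and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. *ICML* (2025).

[14] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62 (2009).
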